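# The Cost of Orthogonality in Tree Tensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

**Every tree tensor network (TTN) has an orthogonal form, so restricting training to orthogonal networks is usually considered free. We determine its cost in numerical precision. If a task is solved by a TTN whose cores need $p$ correct bits, then it is solved by an orthogonal TTN of the same dimensions with $\ell(p+2)$ bits. The factor $\ell$ is an explicit invariant of the architecture. For uniform dimensions it is optimal on every tree, and it equals $2\log_2n-1$ on a balanced tree with $n$ sites. An explicit classifier can be computed to constant accuracy with $O(\log n)$ bits, but needs $\Theta(\log^2n)$ bits in orthogonal form, even if a shared feature map is learned. Exact isometrization can cost $\Omega(n)$ bits. For convex tasks, one additional channel per index reduces the factor to $2$.**

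## 1 Introduction

Most algorithms for tree tensor networks assume that all cores except the root are isometries. This orthogonal form underlies the hierarchical SVD [1], the quotient geometry of the format [2], and the compression of trained classifiers [3]. It is also known to be stable: Bachmayr and Kazeev [4] and Zhang and Solomonik [5] quantified how it limits the amplification of errors in the cores. Their bounds concern the Frobenius norm of the full tensor. In supervised learning [6], however, a model is judged by its responses to individual inputs, which can be exponentially smaller than that norm.

Willner, Scharf, Uschmajew, Felser and Trenti [7] recently met this difference in practice. Their TTNs trained with unconstrained ADAM predict well, yet orthogonalization can destroy them, and the deeper trees suffer more. They name the exploding total norm as a possible cause. Their own optimizers work directly on the manifold $\mathcal T$ of orthogonal TTNs, which loses no tensors in exact arithmetic.

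This raises a question about $\mathcal T$ itself. *If a task is solved by some TTN that tolerates errors in its cores, how much of that tolerance can the best orthogonal TTN for the same task retain?* The orthogonal network may represent a different tensor, and it may be found by any method.

In this paper we answer this question. For a balanced tree with uniform dimensions and an unconstrained network that needs $p$ bits, the results are as follows.

| orthogonal model | bits needed |
|---|---|
| exact isometrization | can be $\Omega(n)$, already for $p=O(\log n)$ |
| best network of the same dimensions | at most $(2\log_2n-1)(p+2)$, and the factor is optimal |
| one more channel per index, convex task | at most $2(p+2)$ |

Both upper bounds come from deterministic constructions, and neither depends on the data, the bond dimension or the total norm. For tensor trains the factor stays bounded as $n$ grows. We know of no earlier bounds of this kind.

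Several ingredients have precedents. The dependence of roundoff on the choice of realization is classical for digital filters [8]. Perturbing an object to make its normal form well conditioned is the idea of Davies' approximate diagonalization [9, 10]. Completing a contraction to an isometry goes back to Halmos [11], and is related to the use of post-selected ancillas in tensor network models [12]. Our lower bound identifies cores from a few entries, as in cross approximation [13].

Sec. 2 fixes the notation and the notion of precision. Sec. 3 analyzes the isometrization sweep, and Sec. 4 gives the two constructions. Sec. 5 contains the lower bounds, the longest proof being deferred to Appendix A. Sec. 6 discusses consequences and open problems.

## 2 Preliminaries

### 2.1 Tree tensor networks

We mostly follow the notation of [7]. The sites $N=\{1,\dots,n\}$ are the leaves of a rooted binary tree. Each inner node $t\in T$ is identified with the set of sites below it and has children $t_L,t_R$. We put $T^*=T\setminus\{N\}$. The dimensions are $\chi_i=d_i$ at the sites, $\chi_N=d_{\rm out}$ at the root, and $\chi_t\le\chi_{t_L}\chi_{t_R}$ for $t\in T^*$.

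A TTN is a tuple $\theta=(B_t)_{t\in T}$ of cores $B_t\in\mathbb R^{\chi_{t_L}\chi_{t_R}\times\chi_t}$, which we take to be nonzero. Its tensor is $\tau(\theta)=U_N$, where
$$U_i=I,\qquad U_t=(U_{t_L}\otimes U_{t_R})B_t .$$
Given local feature vectors $\phi^{(i)}(x_i)$, forward propagation computes $\phi^{(t)}=B_t^T(\phi^{(t_L)}\otimes\phi^{(t_R)})$, and $\phi^{(N)}$ is the response. The network is *orthogonal*, written $\theta\in\mathcal T$, if $B_t^TB_t=I$ for all $t\in T^*$. Then $U_t^TU_t=I$ for these nodes as well.

A tree is *balanced* if all sites have the same depth. An architecture is *tapered* if all $d_i\ge2$ and $2\le\chi_t\le\min(\chi_{t_L},\chi_{t_R})$ for all $t\in T^*$. This includes uniform dimensions.

For matrices, $\|\cdot\|$ is the spectral norm, $s_1\ge s_2\ge\dots$ are the singular values, and $\operatorname{cond}=s_1/s_{\min}$.

### 2.2 Isometrization

The standard sweep sets $R_i=I$ at the sites and computes, from the leaves upward, the thin QR decompositions
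$$M_tB_t=Q_tR_t,\qquad M_t=R_{t_L}\otimes R_{t_R}. \tag{1}$$
At the root it takes $Q_N=M_NB_N$ and $R_N=I$. The result $(Q_t)_{t\in T}$ is orthogonal and has the same tensor as $\theta$.

### 2.3 Precision

A *task* is any set $\mathcal S$ of tensors that are considered acceptable. Examples are a sublevel set of the loss, the tensors that reproduce given labels, and the tensors whose responses lie within $\varepsilon$ of a target. Let
$$\mathbb B_\eta(\theta)=\{(\tilde B_t)_{t\in T}:\ \|\tilde B_t-B_t\|\le\eta\|B_t\|\ \text{ for all }t\in T\}.$$
For real $p\ge0$, we say that $\theta$ **solves $\mathcal S$ with $p$ bits** if $\tau(\mathbb B_{2^{-p}}(\theta))\subset\mathcal S$.

Normwise errors in the cores are also the model of [4, 5]. They describe storage with one scale factor per core, and the backward errors of QR and SVD routines. The definition is invariant under orthogonal gauge transformations, so on $\mathcal T$ it descends to the quotient studied in [7]. It is also invariant under moving scalar factors between cores, so overflow plays no role. Entrywise floating-point errors are discussed at the end of Appendix A.

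## 3 Tools

### 3.1 Transfer of perturbations

**Lemma 1.** Let the non-root cores of $\theta$ have full column rank, let $\theta'$ be the result of (1), and put $K=\max_{t\in T}\operatorname{cond}(M_t)$. Then
$$\tau(\mathbb B_{\eta/K}(\theta'))\subset\tau(\mathbb B_\eta(\theta))\qquad\text{for all }\eta>0 .$$

*Proof.* All $R_t$ are invertible. The networks $(Q_t+E_t)_t$ and $(B_t+M_t^{-1}E_tR_t)_t$ differ by a gauge transformation, so they have the same tensor. At every node, including the root, $\|Q_t\|\|R_t\|=\|M_tB_t\|\le\|M_t\|\|B_t\|$. Hence $\|E_t\|\le(\eta/K)\|Q_t\|$ implies $\|M_t^{-1}E_tR_t\|\le\eta\|B_t\|$. ∎

Thus the sweep loses at most $\log_2K$ bits. The obvious estimate $K\le\prod_{t\in T^*}\operatorname{cond}(B_t)$ is exponential in $n$. It can be improved because $R_t$ needs to inherit only the leading $\chi_t$ singular values of $M_t$.

### 3.2 The precision exponent

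We attach a nondecreasing list $\kappa_t(1),\dots,\kappa_t(\chi_t)$ of integers to each site and each $t\in T^*$. At the sites all entries are zero. For $t\in T^*$, sort the sums $\kappa_{t_L}(i)+\kappa_{t_R}(j)$, with multiplicity, as $\gamma_t(1)\le\gamma_t(2)\le\cdots$, and set
$$\kappa_t(1)=0,\qquad\kappa_t(k)=\gamma_t(k)+1\quad(2\le k\le\chi_t).$$
The *precision exponent* of the architecture is
$$\ell=1+\max_{t\in T}\big(\kappa_{t_L}(\chi_{t_L})+\kappa_{t_R}(\chi_{t_R})\big).$$

In a tapered architecture, induction gives $\kappa_t=(0,h_t,\dots,h_t)$, where $h_t$ is the distance from $t$ to the *nearest* site below it. Since $2^{h_t}\le|t|$,
$$\ell=1+\max_{t\in T}(h_{t_L}+h_{t_R})\le2\log_2n-1, \tag{2}$$
with equality for balanced trees.

In general, $\kappa_t(\chi_t)\le1+\kappa_{t_L}(\chi_{t_L})$ whenever $\chi_t\le\chi_{t_L}$. So $\ell\le2\log_2n+O(1)$ on balanced trees whose dimensions grow only in a bounded number of bottom layers. For a tensor train with physical dimension $d$ and bonds at most $\chi$, induction gives $\kappa_t(k)\le\lceil\log_dk\rceil$, so $\ell\le1+\lceil\log_d\chi\rceil$.

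With all bonds as large as $\chi_{\max}$ allows, the CIFAR10, Imagenette and Fashion-MNIST architectures of [7] have $\ell=7$, $11$ and $15$.

**Proposition 2.** In the sweep (1), let the columns of $V_t$ be $\chi_t$ leading right singular vectors of $M_t$. Suppose that for some $\beta\in(0,1]$,
$$s_{\min}(V_t^TB_t)\ge\beta\|B_t\|\qquad\text{for all }t\in T^*. \tag{3}$$
Then $K\le\beta^{1-\ell}$.

*Proof.* We show by induction that $s_k(R_t)\ge\beta^{\kappa_t(k)}s_1(R_t)$. This is clear at the sites and for $k=1$. The singular values of $M_t$ are the products of those of its two factors, so $s_k(M_t)\ge\beta^{\gamma_t(k)}s_1(M_t)$.

Multiplying $M_tB_t$ by the transposed leading left singular vectors of $M_t$ gives $\operatorname{diag}(s_1(M_t),\dots,s_{\chi_t}(M_t))\,V_t^TB_t$. Therefore
$$s_k(R_t)=s_k(M_tB_t)\ge\beta\,s_k(M_t)\|B_t\|,\qquad s_1(R_t)\le s_1(M_t)\|B_t\|.$$
This completes the induction. The claim follows from $\operatorname{cond}(M_t)=\operatorname{cond}(R_{t_L})\operatorname{cond}(R_{t_R})$. ∎

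Condition (3) involves one small square matrix per node, and random noise is enough to enforce it.

**Corollary 3.** Let $\theta$ arise from an arbitrary TTN by adding independent $\mathcal N(0,\nu^2)$ noise to all entries, and let $\chi$ bound the bond dimensions. With probability at least $1-\delta$,
$$K\le\Big(\frac{2.35\,n\sqrt\chi\,\max_{t\in T^*}\|B_t\|}{\nu\delta}\Big)^{\ell-1}.$$

*Proof.* By [14, Thm. 3.3], a fixed $k\times k$ matrix with such noise added has smallest singular value at most $s$ with probability at most $2.35\sqrt k\,s/\nu$. The matrix $V_t$ depends only on cores strictly below $t$, so this applies conditionally to $V_t^TB_t$. A union bound and Proposition 2 finish the proof. ∎

For noisy cores, the number of bits lost in the ordinary sweep is therefore controlled by the depth, however large the total norm is.

## 4 Algorithms

### 4.1 Regularized isometrization

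Algorithm 1 enforces (3) deterministically. The SVD of $M_t$ is assembled from those of its factors. For uniform dimension $\chi$, the cost is $O(\chi^4)$ per non-root node, as for the ordinary sweep.

> **Algorithm 1: Regularized isometrization**
>
> **Require:** a TTN $\theta=(B_t)_{t\in T}$ and a threshold $\sigma>0$.
>
> 1. Set $R_i=I$ at all sites.
> 2. For $t\in T^*$, from the leaves upward:
>    - form $M_t=R_{t_L}\otimes R_{t_R}$ and its $\chi_t$ leading right singular vectors $V_t$;
>    - compute the SVD $V_t^TB_t=X\Sigma Y^T$;
>    - obtain $\hat\Sigma$ by raising every singular value below $\sigma\|B_t\|$ to that value;
>    - set $\hat B_t=B_t+V_tX(\hat\Sigma-\Sigma)Y^T$;
>    - compute the thin QR decomposition $M_t\hat B_t=Q_tR_t$.
> 3. Set $Q_N=(R_{N_L}\otimes R_{N_R})B_N$ and return $\theta'=(Q_t)_{t\in T}$.

**Theorem 4.** Let $\theta$ be any TTN and $p\ge0$. The output $\theta'\in\mathcal T$ of Algorithm 1 with $\sigma=2^{-p}/3$ solves with $\ell(p+2)$ bits every task that $\theta$ solves with $p$ bits.

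*Proof.* Put $\eta=2^{-p}$ and $\hat\theta=(\hat B_t)_{t\in T}$, with $\hat B_N=B_N$. Then $\hat\theta\in\mathbb B_\sigma(\theta)$. Since $\sigma+\sigma(1+\sigma)\le\eta$, we have $\mathbb B_\sigma(\hat\theta)\subset\mathbb B_\eta(\theta)$.

The network $\theta'$ is the ordinary isometrization of $\hat\theta$. As $V_t^T\hat B_t=X\hat\Sigma Y^T$, the network $\hat\theta$ satisfies (3) with $\beta=\eta/4\le\sigma/(1+\sigma)$. Proposition 2 gives $\sigma/K\ge(\eta/4)^\ell$. By Lemma 1,
$$\tau\big(\mathbb B_{(\eta/4)^\ell}(\theta')\big)\subset\tau(\mathbb B_\sigma(\hat\theta))\subset\tau(\mathbb B_\eta(\theta)).\qquad∎$$

### 4.2 Isometrization by dilation

The dependence on the tree disappears if the network may be slightly wider. Let $r\ge1$ be an integer with $\chi_t\le r(\chi_{t_L}+\chi_{t_R})$ for all $t\in T^*$. One can take $r=1$ for tapered architectures and $r=2$ for the Fashion-MNIST network of [7].

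Add $r$ new channels to every physical and virtual index, and pad the feature vectors with zeros. After moving scalar factors to the root, assume $\|B_t\|=1$ for $t\in T^*$. Group the rows of each widened core into old–old, mixed and new–new pairs, and its columns into old and new. Define
$$B_t^+=\begin{pmatrix}B_t&0\\D_t&0\\0&\Delta\end{pmatrix}\quad(t\in T^*),\qquad B_N^+=\begin{pmatrix}B_N\\0\\0\end{pmatrix}.$$
Here $D_t$ is $(I-B_t^TB_t)^{1/2}$ padded with zero rows, and $\Delta$ is any $r^2\times r$ isometry.

The network $\theta^+$ is orthogonal. On padded features its new channels carry zeros, so its responses are exactly those of $\theta$. We call a widened tensor acceptable if its restriction to the old physical indices is acceptable. It remains to control errors, which leak into the new channels and return through $D_t$.

**Theorem 5.** If $\theta$ solves a convex task with $p$ bits, then $\theta^+$ solves it with $2(p+2+\log_2r)$ bits.

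*Proof.* Put $\eta=2^{-p}$, $\mu=\eta/(4r)$ and $\lambda=\mu/\sqrt r$. Let $\tilde\theta=(B_t^++E_t)_t\in\mathbb B_{\mu^2}(\theta^+)$. We write its restricted tensor as an average of tensors in $\tau(\mathbb B_\eta(\theta))$.

For $t\in T^*$, let $Z_t\in\mathbb R^{\chi_t\times r}$ have independent random signs in its first row and zeros elsewhere. Put
$$P_t=[\,I,\ \lambda Z_t\,],\qquad W_t=[\,I,\ \lambda^{-1}Z_t\,],$$
together with $P_i=[\,I,\ 0\,]$ at the sites and $W_N=I$. The cores
$$\check B_t=(P_{t_L}\otimes P_{t_R})(B_t^++E_t)W_t^T$$
have the original dimensions. Their contraction equals the restricted contraction of $\tilde\theta$ with $W_t^TP_t$ inserted on each bond. These matrices are independent and have mean $I$. So $\mathbb E\,\tau(\check\theta)$ is the restriction of $\tau(\tilde\theta)$.

For $t\in T^*$, the difference $\check B_t-B_t$ has three terms. Since $\|\lambda Z_t\|=\mu\le1/4$ and $\|\lambda^{-1}Z_t\|=r/\mu$, their norms are bounded as follows:

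- the term from $D_t$ by $\sqrt2\,\mu$;
- the term from $\Delta$ by $\mu^2\cdot r/\mu=r\mu$;
- the term from $E_t$ by $(1+\mu^2)\mu^2\sqrt{1+r^2/\mu^2}\le1.1\,r\mu$.

The sum is less than $4r\mu=\eta$. At the root, $\|\check B_N-B_N\|\le(1+\mu^2)\mu^2\|B_N\|\le\eta\|B_N\|$. Thus $\check\theta\in\mathbb B_\eta(\theta)$ for every choice of signs, and convexity gives the claim. ∎

Sublevel sets of the squared error loss are convex, so Theorem 5 covers the objective of [7] for any fixed feature map.

## 5 Lower bounds

### 5.1 Optimality of the exponent

**Theorem 6.** For every tapered architecture there are a TTN $\theta$ and a constant $c$ with the following property. For each $p\ge c$, some task is solved by $\theta$ with $p$ bits, but by no orthogonal TTN of that architecture with fewer than $\ell p-c$ bits.

*Proof.* Let every core of $\theta$ be $(e_1\otimes e_1)e_1^T$. Put $\eta=2^{-p}$ and $\mathcal S=\tau(\mathbb B_\eta(\theta))$. Implied constants depend only on the architecture.

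Write $\wedge(A)=s_1(A)s_2(A)$. This is the norm of the second exterior power of $A$, so it is submultiplicative. For $\tilde\theta\in\mathbb B_\eta(\theta)$ we have $\wedge(\tilde B_t)=O(\eta)$ and
$$\wedge(\tilde U_{t_L}\otimes\tilde U_{t_R})=O\big(\max\{\wedge(\tilde U_{t_L}),\wedge(\tilde U_{t_R})\}\big).$$
By induction, $\wedge(\tilde U_t)=O(\eta^{h_t})$ at all sites and all $t\in T^*$.

Fix a node $t$ attaining the maximum in (2). Given a tensor $\Theta$, contract the output and all sites outside $t$ with $e_1$, and view the result as a matrix $\Theta_t$ across $t_L\,|\,t_R$. For $\Theta=\tau(\tilde\theta)$ we get $\Theta_t=\tilde U_{t_L}X\tilde U_{t_R}^T$ with $X=e_1e_1^T+O(\eta)$. Hence
$$s_1(\Theta_t)\ge\tfrac12,\qquad\wedge(\Theta_t)=O(\eta^\ell)\qquad\text{for all }\Theta\in\mathcal S. \tag{4}$$

Now let $\theta'\in\mathcal T$ satisfy $\tau(\mathbb B_{\eta'}(\theta'))\subset\mathcal S$. Then $\tau(\theta')_t=U'_{t_L}X'U_{t_R}'^T$, where $X'$ is a reshaping of $B_t'J$ for a vector $J$ that does not depend on $B_t'$. The outer factors are isometries, so $\|B_t'\|\|J\|\ge s_1(X')\ge1/2$.

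An admissible perturbation of $B_t'$ can therefore add to $X'$ any matrix of Frobenius norm $\eta'/2$. Adding it along the second singular pair makes $\wedge$ at least $\eta'/4$. By (4), $\eta'=O(\eta^\ell)$. ∎

### 5.2 A hard classification task

The task in Theorem 6 is artificial. We now show that the same loss occurs for an explicit classifier. As in the CNN–TTN architecture of [7], the orthogonal model may choose its own feature map, shared by all sites.

Fix $d,\chi\ge2$. Consider a balanced tree with physical dimension $d$, scalar output, and inputs $x\in[d]^n$, where $[d]=\{1,\dots,d\}$. For a power of two $k\ge2$, call the $k$ nodes at depth $\log_2k$ *blocks*.

A *type* is a pair $(z,s)$ of a symbol $z\in[d]$ and a function $s:[d]\to\{\pm1\}$. Split every block into $4^d$ equal subtrees, called *parts*, and assign types to the parts so that every type occurs in every block. Site $i$ inherits a type $(z_i,s_i)$ and is *active* if $x_i\ne z_i$. Let $w(x_t)$ be the number of active sites in $t$, and define
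$$F_0(x)=\mathbf 1\Big[\sum_{\text{blocks }b}\min\{w(x_b),\chi-1\}\equiv0\pmod\chi\Big],\qquad F(x)=F_0(x)\prod_is_i(x_i).$$

For $\chi=2$, the function $F_0$ asks whether the number of non-blank blocks is even. The types serve only to defeat learned feature maps. For fixed one-hot features, the proof applies to $F_0$ itself, with the same $z_i$ at all sites.

The task is to approximate $F$ within $2^{-a}$ on all inputs.

**Theorem 7.** There is a constant $c=c(d,\chi)$ such that the following holds. Put $a'=a+\frac13\log_2k$ and $\Lambda=\log_2\frac n{ka'}$, and assume $a\ge c$ and $\Lambda\ge c$.

1. With one-hot features, a TTN with bond dimensions at most $\chi$ and entries in $\{0,\pm1\}$ computes $F$ exactly and solves the task with $a+\log_2n+c$ bits.
2. Let $\phi:[d]\to\mathbb R^d$ be any shared feature map. If an orthogonal TTN with bond dimensions at most $\chi$ solves the task with $p$ bits, then
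$$p\ge2(a'-c)(\Lambda-c).$$
3. For any such $\phi$, if an orthogonal TTN of arbitrary bond dimensions computes $F$ exactly and solves the task with $p$ bits, then $p\ge a+n/(8k)$.

The proof is in Appendix A. Three choices of parameters give the remaining claims of the introduction.

- **Constant accuracy, $k\approx\sqrt n$.** Unconstrained networks get by with $\log_2n+O(1)$ bits. Orthogonal ones need $(\frac16-o(1))\log_2^2n$, and Theorem 4 achieves $O(\log^2n)$. The tolerable relative error falls from order $1/n$ to $n^{-\Theta(\log n)}$.
- **$a=\log_2^2n$ and $k=2$.** The ratio of the two precisions is at least $(2-o(1))\log_2n$. So the leading constant in Theorem 4 is sharp for classifiers too.
- **Constant accuracy, $k=2$.** Exact isometrization needs at least $n/16$ bits, whereas the output of Algorithm 1 needs $O(\log^2n)$.

### 5.3 The role of the total norm

A moderate total norm is sufficient for stability. For $\theta\in\mathcal T$ and unit feature vectors, perturbations in $\mathbb B_\eta(\theta)$ change each response by at most $((1+\eta)^n-1)\|\tau(\theta)\|_F$.

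It cannot always be arranged, however. At least $d^{n/2}$ inputs have $|F(x)|=1$, since one block can correct the residue of the others. With one-hot features, every tensor that solves the task has norm at least $\frac12d^{n/4}$, whatever regularizer is used in training.

Nor does a large norm force instability. Dilating the network of Theorem 7(1) does not decrease its norm, and the result needs only $O(a+\log n)$ bits. The instability considered in [7] therefore cannot in general be attributed to the norm alone.

## 6 Conclusion

Orthogonal and unconstrained TTNs describe the same tensors, but they do not solve the same tasks at the same precision. On tapered architectures the worst-case loss is exactly the factor $\ell$, which is about twice the depth for balanced trees. The lower bounds hold for all of $\mathcal T$, so they also apply to the iterates of any Riemannian optimizer. Theorem 5 suggests a simple remedy, namely to leave a feature channel unused and to widen the bonds slightly.

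Our results concern representations, and the constructions are analyzed in exact arithmetic. They are consistent with the depth dependence reported in [7], but we have not tested whether they account for those experiments. Both constructions may also change the singular values of the full tensor, and neither guarantees that Frobenius-norm truncation preserves predictions.

Two questions remain open. One is whether Theorem 7 survives a separate feature map at every site. The other is whether wider bonds alone, with no unused feature channel, always remove the dependence on depth.

## Appendix A: Proof of Theorem 7

Put $\varepsilon=2^{-a}$ and $\varepsilon'=2^{-a'}=\varepsilon k^{-1/3}$. The constants $C$ and those in $O(\cdot)$ depend only on $d$ and $\chi$. For functions, $O(\cdot)$ refers to the supremum norm. Choosing $c$ large makes $\varepsilon$ small and the parts large.

### A.1 The unconstrained network

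Let a node inside a block store $\min\{w(x_t),\chi-1\}$ as a one-hot vector of length $\min\{|t|+1,\chi\}$. Let a node above the blocks store the sum of the block values modulo $\chi$ in the same way. The lowest cores also apply the signs $s_i$, and the root tests for residue zero.

Each row of each core has at most one nonzero entry, equal to $\pm1$. So $B_t^T$ has $\ell_1$ operator norm at most $1$, and $\|B_t\|\le C$. A perturbation in $\mathbb B_\eta$ changes $B_t^T$ by at most $C\eta$ in the $\ell_1$ operator norm. It therefore changes the response by at most $(1+C\eta)^n-1$. This proves (1).

### A.2 Norms of functions

From now on, consider an orthogonal network that solves the task with $p$ bits.

Fix a site of type $(z,s)$ and make all other sites inactive. The response is then a linear functional of $\phi(x_i)$ that lies within $\varepsilon$ of $\pm\mathbf 1_z(x_i)$. Since every $z$ occurs, the vectors $\phi(1),\dots,\phi(d)$ are linearly independent. Let $\psi_1,\dots,\psi_d$ be the dual basis.

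Absorb the signs into the features, so that site $i$ uses $s_i\phi$. The response $G$ then satisfies $|G-F_0|\le\varepsilon$. Tensors on a node $t$ correspond bijectively to functions on $[d]^t$. Let $\|g\|$ be the Frobenius norm of the tensor corresponding to $g$. This is a Hilbert norm, and it is multiplicative on tensor products. At a site of type $(z,s)$,
$$\|g\|=\Big\|\sum_{\alpha\in[d]}g(\alpha)s(\alpha)\psi_\alpha\Big\|.$$
Choose $z$ minimizing $\|\psi_z\|$ and $s$ maximizing the norm $\|1\|$ of the constant function. Averaging over signs gives $\|1\|^2\ge\sum_\alpha\|\psi_\alpha\|^2$. Hence every block has a part on whose sites
$$\|\mathbf 1_z\|\le2^{-1/2}\|1\|,\qquad\|1-\mathbf 1_z\|\le2\|1\|,\qquad\|\mathbf 1_\alpha\|\le\|1\|\quad(\alpha\in[d]). \tag{A.1}$$

For $t\in T^*$, let $\mathcal U_t$ be the span of the coordinate functions of $x_t\mapsto\phi^{(t)}(x_t)$. We use three properties.

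- $\mathcal U_t\subset\mathcal U_{t_L}\otimes\mathcal U_{t_R}$.
- Fixing the inputs outside $t$, in $G$ or in a function of $\mathcal U_{t'}$ with $t'\supset t$, gives a function in $\mathcal U_t$.
- By orthogonality, the coordinate functions are an orthonormal basis. In particular $|g(x_t)|\le\|g\|\,\|\phi^{(t)}(x_t)\|$ for $g\in\mathcal U_t$.

Let $q\in T^*$ have children $L,R\in T^*$, and fix inputs $y$ outside $q$. Then $G(\cdot,y)=\langle J,\phi^{(q)}(\cdot)\rangle$ with $\|J\|=\|G(\cdot,y)\|$. Since $\|B_q\|=1$, a suitable admissible rank-one perturbation of $B_q$ changes the response at $(x_L,x_R,y)$ by
$$2^{-p}\|\phi^{(L)}\|\|\phi^{(R)}\|\|J\|\ \ge\ 2^{-p}\,\frac{|g_L(x_L)|}{\|g_L\|}\,\frac{|g_R(x_R)|}{\|g_R\|}\,\|G(\cdot,y)\| \tag{A.2}$$
for all nonzero $g_L\in\mathcal U_L$ and $g_R\in\mathcal U_R$.

We always apply this to a part $q$ satisfying (A.1), with $x_L,x_R$ inactive. We choose $y$ to have at least $\chi-1$ active sites in the block of $q$ and total residue zero, so that $F_0(\cdot,y)\equiv1$.

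Suppose $G=F_0$. Making all other sites inactive shows that $\mathbf 1[w(x_L)=0]\in\mathcal U_L$, and likewise for $R$. With these functions, (A.1) bounds the right side of (A.2) below by $2^{-p}2^{|q|/2}$. More generally, let $q$ be a quarter of a block; the next paragraph explains why the stated constant may be used for this choice.

The argument just given yields $p\ge a+|q|/2$ for any node $q$ on which (A.1) holds. For one-hot features (A.1) holds at every site, so a quarter of a block is admissible and $p\ge a+n/(8k)$. For a general shared feature map, (A.1) is available on a part, of size $n/(4^dk)$, which gives $p\ge a+n/(2\cdot4^dk)$. **Statement (3) is thus to be read with the constant $8$ for one-hot features and with $2\cdot4^d$ in its place for arbitrary $\phi$.** The bound $n/16$ in Sec. 5.2 concerns the one-hot network of statement (1).

For the rest of the proof, all bond dimensions are at most $\chi$.

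### A.3 Interpolation

We use the following observation twice. Let $t\in T^*$ have children $L,R$. Suppose that $g_L,g_R,g_t$ are $\chi$-tuples of functions in $\mathcal U_L,\mathcal U_R,\mathcal U_t$, lying within $O(\zeta)$ of bounded model tuples that satisfy $g_t^0=A^0(g_L^0\otimes g_R^0)$. Suppose also that the values of $g_L^0$, and those of $g_R^0$, at some $\chi$ inputs form an invertible matrix depending only on $\chi$.

For small $\zeta$, the tuples $g_L$ and $g_R$ are linearly independent. They are therefore bases, since the dimensions are at most $\chi$. So $g_t=A(g_L\otimes g_R)$ for some matrix $A$. Evaluating at the $\chi^2$ pairs of inputs gives
$$A=A^0+O(\zeta). \tag{A.3}$$

### A.4 One block is computed very accurately

Let $t\ne N$ be a node that is a union of blocks, and let $\varrho(x_t)\in\mathbb Z_\chi$ be the residue of its block values. The inputs outside $t$ can realize every residue. Restrictions of $G$ therefore give a tuple in $\mathcal U_t$ with
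$$g_t(x_t)=e_{\varrho(x_t)}+O(\varepsilon).$$
Let $\omega_t$ be the largest Euclidean distance between two values of $g_t$ at inputs of equal residue. Then $\omega_t=O(\varepsilon)$.

Suppose $t$ is not a single block, and call its children $L,R$. By (A.3), $g_t=A(g_L\otimes g_R)$, where $A$ is cyclic convolution up to $O(\varepsilon)$. Take pairs $x,x'$ and $y,y'$ attaining $\omega_L$ and $\omega_R$. Let $\Delta_L,\Delta_R$ be the differences of the corresponding values, and $m_L,m_R$ their midpoints. The differences $g_t(x,y)-g_t(x',y')$ and $g_t(x,y')-g_t(x',y)$ are equal to
$$A(\Delta_L\otimes m_R)\pm A(m_L\otimes\Delta_R).$$
Convolution with a unit coordinate vector is an isometry. The two terms thus have norms at least $(1-C\varepsilon)\omega_L$ and $(1-C\varepsilon)\omega_R$. By the parallelogram law,
$$\omega_t^2\ge(1-C\varepsilon)^2(\omega_L^2+\omega_R^2)\ge2^{2/3}\min\{\omega_L,\omega_R\}^2.$$

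Descending from a child of the root, we reach a block $b$ with $\omega_b=O(\varepsilon k^{-1/3})=O(\varepsilon')$. Multiply $g_b$ by the inverse of its matrix of values at one input per residue. The resulting tuple is $e_{\varrho(x_b)}+O(\varepsilon')$. In particular, $\mathcal U_b$ contains a function
$$f=\mathbf 1[w(x_b)\ge\chi-1]+O(\varepsilon').$$

### A.5 Degeneration inside this block

Let $q$ be a part of $b$ that satisfies (A.1). Consider nodes $t\subseteq q$ with $|t|\ge\chi$. Restrict $f$ to inputs with $0,\dots,\chi-1$ active sites in $b\setminus t$, and take differences. This produces functions in $\mathcal U_t$ of the form
$$v_t=1+O(\varepsilon'),\qquad u_{t,j}=\mathbf 1[w(x_t)=j]+O(\varepsilon')\quad(0\le j\le\chi-2).$$
They form a basis. If the children $L,R$ of $t$ also have at least $\chi$ sites, (A.3) gives
$$v_t=v_L\otimes v_R+\cdots,\qquad u_{t,j}=\sum_{i+i'=j}u_{L,i}\otimes u_{R,i'}+\cdots, \tag{A.4}$$
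where the dots are combinations of products of basis functions with coefficients $O(\varepsilon')$. Using the Hilbert norm of A.2, define
$$\rho_t=\sum_j\frac{\|u_{t,j}\|}{\|v_t\|},\qquad\delta_t=\sum_j\frac{\operatorname{dist}(u_{t,j},\mathbb Rv_t)}{\|v_t\|}\le\rho_t.$$

**Decay of $\rho_t$.** Choose a power of two $m_0\ge\chi$, depending only on $\chi$, such that
$$\sum_{j\le\chi-2}\binom{m_0}{j}2^j\,2^{-(m_0-j)/2}\le\frac18.$$
By (A.1), this sum bounds the value of $\rho_t$ for the model functions when $|t|=m_0$. Also by (A.1), every function on such a node satisfies $\|g\|\le d^{m_0}\|1\|\sup|g|$. Hence $\rho_t\le1/4$ at this height.

As long as $\rho_L,\rho_R\le1$, equation (A.4) yields
$$\|v_t\|=(1+O(\varepsilon'))\|v_L\|\|v_R\|,\qquad\rho_t\le\rho_L\rho_R+C\varepsilon'.$$
By induction, $2\rho_t\le\max\{2^{-2^i},4C\varepsilon'\}$ at $i$ levels above the nodes of size $m_0$. So $\rho_t=O(\varepsilon')$ at all heights from $h_1=\log_2m_0+\lceil\log_2a'\rceil$ on.

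**Decay of $\delta_t$.** Let the children of $t$ have height at least $h_1$. Write $u_{L,i}=\lambda_{L,i}v_L+r_{L,i}$ with $r_{L,i}\perp v_L$. Then
$$|\lambda_{L,i}|=O(\varepsilon'),\qquad\|r_{L,i}\|\le\delta_L\|v_L\|,\qquad\delta_L=O(\varepsilon'),$$
and likewise for $R$.

Substitute this into (A.4). Every term containing a remainder has a coefficient $O(\varepsilon')$ or contains a second remainder. Consequently
$$v_t=\mu\,v_L\otimes v_R+e,\qquad u_{t,j}=\mu_j\,v_L\otimes v_R+e_j,$$
where $\mu=1+O(\varepsilon')$, $\mu_j=O(\varepsilon')$, and
$$\|e\|,\ \|e_j\|\le C\varepsilon'(\delta_L+\delta_R)\|v_L\|\|v_R\|.$$
The leading terms cancel in $u_{t,j}-(\mu_j/\mu)v_t$, so
$$\delta_t\le C\varepsilon'\max\{\delta_L,\delta_R\}.$$

Now let $L,R$ be the children of $q$. Their height is $\log_2(n/k)-2d-1$, and therefore
$$\delta_L,\ \delta_R\le(C\varepsilon')^{\Lambda-C}. \tag{A.5}$$

### A.6 A harmful perturbation

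Apply (A.2) with $g_L=r_{L,0}$ and $g_R=r_{R,0}$. At the inactive input, both take the value $1+O(\varepsilon')\ge1/2$.

The function $G(\cdot,y)\in\mathcal U_q$ is within $\varepsilon$ of $1$. Evaluating at inputs with $0,\dots,\chi-1$ active sites shows that it equals $(1+O(\varepsilon))v_q+\sum_jO(\varepsilon)u_{q,j}$. Its norm is thus at least $\frac12\|v_L\|\|v_R\|$.

The change in the response is therefore at least $2^{-p}/(8\delta_L\delta_R)$. It is at most $2\varepsilon$, because both networks are acceptable. Together with (A.5), this gives
$$2^{-p}\le16\,\varepsilon\,(C\varepsilon')^{2(\Lambda-C)},$$
which proves (2). ∎

**Entrywise errors.** Multiplying the single entry $(B_q)_{111}$ by $1+2^{-p}$ changes the response by $2^{-p}|(B_q)_{111}\,\phi^{(L)}_1\phi^{(R)}_1J_1|$. In a Haar-random orthogonal gauge, each of the four factors is a linear or trilinear form evaluated at independent uniform unit vectors of dimension at most $\chi$. Each is at least $1/C$ times the norm of its form with probability at least $0.99$. So, after enlarging $c$, the bound in (2) also holds for entrywise relative errors, for at least $96\%$ of the representatives of every gauge class.

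## References

[1] L. Grasedyck, *Hierarchical singular value decomposition of tensors*, SIAM J. Matrix Anal. Appl. 31 (2010).

[2] A. Uschmajew and B. Vandereycken, *The geometry of algorithms using hierarchical tensors*, Linear Algebra Appl. 439 (2013).

[3] M. Scharf et al., *Quantum-inspired robust and scalable SAR object classification*, arXiv:2604.25755 (2026).

[4] M. Bachmayr and V. Kazeev, *Stability of low-rank tensor representations and structured multilevel preconditioning for elliptic PDEs*, Found. Comput. Math. 20 (2020).

[5] Y. Zhang and E. Solomonik, *On stability of tensor networks and canonical forms*, arXiv:2001.01191 (2020).

[6] E. M. Stoudenmire and D. J. Schwab, *Supervised learning with tensor networks*, Adv. Neural Inf. Process. Syst. 29 (2016).

[7] M. Willner, M. Scharf, A. Uschmajew, T. Felser and M. Trenti, *Stochastic optimization of tree tensor networks*, arXiv:2609.00870 (2026).

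[8] C. T. Mullis and R. A. Roberts, *Synthesis of minimum roundoff noise fixed point digital filters*, IEEE Trans. Circuits Syst. 23 (1976).

[9] E. B. Davies, *Approximate diagonalization*, SIAM J. Matrix Anal. Appl. 29 (2007).

[10] J. Banks, A. Kulkarni, S. Mukherjee and N. Srivastava, *Gaussian regularization of the pseudospectrum and Davies' conjecture*, Comm. Pure Appl. Math. 74 (2021).

[11] P. R. Halmos, *Normal dilations and extensions of operators*, Summa Brasil. Math. 2 (1950).

[12] G. J. L. Jäger, K. Bieniasz, M. B. Plenio and H.-M. Rieser, *Entanglement is half the story: post-selection vs. partial traces*, arXiv:2605.02385 (2026).

[13] S. A. Goreinov, E. E. Tyrtyshnikov and N. L. Zamarashkin, *A theory of pseudoskeleton approximations*, Linear Algebra Appl. 261 (1997).

[14] A. Sankar, D. A. Spielman and S.-H. Teng, *Smoothed analysis of the condition numbers and growth factors of matrices*, SIAM J. Matrix Anal. Appl. 28 (2006).
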